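\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wmax}{\|w\|_\infty}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\title{Adjusting Polygenic Score Means for Arbitrary Participation Bias under the Coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrections for participation bias in genetic studies rest on assumptions about who takes part. The family-supplemented method of Wang et al.\ \cite{wang}, for example, needs a missingness model and relatives whose availability is unrelated to genotype. We show that, for the population mean of a polygenic score, the gene genealogy of the participants can replace every such assumption. We consider independent neutral loci that follow Kingman's coalescent, with the genealogy of the participants observed exactly back to time $\tau$ and no mutation since then. The $n$ participants may be chosen from the $N$ members of the population by an adversary who sees everything. Let $r=1+n\tau$ and let the score have fixed weights $w$ of unit Euclidean norm. If $N=O(n)$ and $2\le r\le n/\log^2 n$, an explicit weighted estimator has worst-case error $O\{r^{-(\sqrt2-1)/2}+\sqrt{r/n}+r\wmax\}$. If $N\ge2n$ and $r\le n$, every estimator has worst-case error at least of order $r^{-1/4}+\sqrt{r/n}+\wmax$. The two rates do not coincide, but they determine when correction is possible: for $2n\le N=O(n)$ and $\tau\le1/2$, a consistent estimator exists if and only if $n\tau\to\infty$, $\tau\to0$ and $\wmax\to0$. The upper bound carries over to the case-control difference in mean score when the prevalence is known and at most one half, the cases are fully genotyped, and the controls are missing in any manner.

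\bigskip
\noindent
{\bf Keywords:} Participation bias, Non-ignorable missingness, Coalescent, Polygenic score, Percolation, Minimax estimation.
\end{abstract}

\section{Introduction}
People who give DNA to a study differ genetically from people who do not. The differences arise through health, survival and behavior, and they distort both allele frequencies and association estimates \cite{bk,schoeler}. They are hard to correct because the genotypes that would reveal the participation mechanism are the ones that are missing.

Relatives offer a way forward, since they carry copies of the missing genes. Chen, Weinberg and Chen \cite{chen} used family members in place of cases who could not be genotyped. Wang et al.\ \cite{wang} extended this design to covariates and to missing controls, motivated by a breast cancer study in which all cases but only $38\%$ of controls were genotyped. They use a logistic missingness model and assume that genotypes do not affect the availability of relatives. Benonisdottir and Kong \cite{bk} showed that relatives who are already in a study are informative too: an allele that promotes participation is enriched in the segments that two participants share by descent. Song et al.\ \cite{song} turned this observation into a correction of heritability estimates, within a model for participation.

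General methods also restrict the selection mechanism. Self-censoring models need conditional independence and positivity \cite{li}. Ma et al.\ \cite{ma} estimate a Gaussian mean consistently under a broad class of non-ignorable mechanisms, at a logarithmic rate, provided that one component of the mechanism is completely at random. For data on a tree, Hopkins and Li \cite{hl} show that an adversary who may alter a small fraction of the leaves can destroy the information about the root, and they obtain positive results by limiting where the adversary may act.

In this work we ask whether relatedness can correct participation bias when \emph{nothing} is assumed about participation. We allow an adversary to inspect all genotypes, phenotypes and lines of descent, and then to choose the participants. For unrelated individuals the task is impossible. We prove that it becomes possible for polygenic score means once the distant relationships among participants are known, in the standard model of independent neutral loci. No pedigree, reference sample or information on non-participants is used. To our knowledge, this is the first consistent correction for genetic participation bias that leaves the participation rule unrestricted. We call the method genealogy-supplemented weighting (GSW).

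Weighting sequences by their position in a tree is an old remedy for uneven sampling \cite{altschul,demaio}. The closest estimator to ours is the proportion-of-lineages estimator of Edge and Coop \cite{edge}, which reconstructs past polygenic scores by counting each ancestral lineage once. We weight lineages by percolation probabilities, classical quantities on trees \cite{lyons}. What is new is the choice of percolation, a guarantee that holds simultaneously for all sets of participants, and a lower bound for all estimators.

Section~\ref{methods} defines GSW and states its error bound. Section~\ref{results} gives the lower bound, the criterion for consistency and the application to case-control studies. Section~\ref{discussion} discusses limitations. All proofs are in the supplementary material at the end.

\section{Methods}
\label{methods}
\subsection{Framework and Notation}
Consider a population of $N$ diploid individuals and $L$ di-allelic loci. A \emph{gene} is one of the $2N$ copies of a locus. The following assumptions are in force throughout.
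\begin{enumerate}
\item[(A1)] At each locus the $2N$ genes are traced back for a time $\tau\ge0$ by Kingman's coalescent \cite{kingman}, in which each pair of lineages merges at rate one. The result is a forest with one tree for each lineage that remains at time $\tau$. We call that lineage, at time $\tau$, the root of its tree.
\item[(A2)] Given the forest at locus $l$, the roots carry independent Bernoulli$(\theta_l)$ alleles, where $\theta_l\in[0,1]$ is unknown. Each gene has the allele of its root.
\item[(A3)] The loci are independent.
\item[(A4)] If $S$ is the set of $n$ participants, the data $X_S$ consist, at each locus, of the alleles of their $2n$ genes and the forest that these genes span, with its merger times.
\end{enumerate}
One unit of time is $2N_e$ generations in a population of effective size $N_e$. Put
\[
r=1+n\tau,\qquad \Lambda=\log(eN/n),\qquad \gamma=\frac{\sqrt2-1}{2}\approx0.207 .
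\]
In a random sample, $r$ is roughly the number of sampled genes per tree. The value $r=1$ describes unrelated individuals in Hardy-Weinberg equilibrium.

Let $G_{il}\in\{0,1,2\}$ be the genotype of individual $i$ at locus $l$. Fix weights $w=(w_1,\dots,w_L)$ with $\sum_lw_l^2=1$, and write $\wmax=\max_l|w_l|$. The polygenic score and its mean are
\[
H_i=\frac12\sum_lw_lG_{il},\qquad \mu=\sum_lw_l\theta_l .
\]
For common alleles the standard deviation of $H_i$ is of order one. Let $\bar H=N^{-1}\sum_iH_i$ be the realized population mean. Two genes share a root with probability $1-e^{-\tau}\le\tau$, so
\begin{equation}
\label{eq:realized}
\E(\bar H-\mu)^2\le\frac14\Big(\frac1{2N}+\tau\Big)\le\frac{r}{4n}.
\end{equation}

There is no missingness model. We measure an estimator $\tilde\mu$, meaning any measurable function of the data, by
\begin{equation}
\label{eq:risk}
\cR(\tilde\mu)=\sup_{\theta\in[0,1]^L}\E_\theta\max_{|S|=n}\big|\tilde\mu(X_S)-\mu\big|,
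\end{equation}
and we write $\cR^*=\inf_{\tilde\mu}\cR(\tilde\mu)$. Because the maximum is inside the expectation, a bound on $\cR$ covers every participation rule. Decisions may be dependent across people, and some people may have no chance of taking part. The participants may be the $n$ people with the highest scores, or they may be picked specifically to defeat the estimator. Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Weights for the Ancestral Lineages}
Selection changes how many participants descend from an ancestral gene much more than it changes which ancestral genes are represented. We therefore average over roots, with weights that respond little to the inclusion of any one person.

Cut the branches of the participants' forest at the points of a Poisson process whose rate on each lineage at time $t$ is
\begin{equation}
\label{eq:cut}
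\frac{1}{2(t+1/n)} .
\end{equation}
Let $F_{la}(S)$ be the probability, given the forest, that root $a$ at locus $l$ remains connected to at least one gene of a participant. Let $x_{la}$ be the allele of that root. The GSW estimator is
\begin{equation}
\label{eq:gsw}
\hat\theta_l(S)=\frac{\sum_aF_{la}(S)\,x_{la}}{\sum_aF_{la}(S)},\qquad
\hat\mu(X_S)=\sum_lw_l\hat\theta_l(S).
\end{equation}

The following rough calculation motivates the cuts. Suppose that the weights have total of order $n/r$, and let $\delta$ be the weight lost when one gene is removed. Our bound on the effect of selection is governed by $r^2\E\delta^2$. For the sample allele frequency, $\delta=1/r$, and this quantity is one. If every root has weight one, then $\delta=1$ for the genes that are alone in their trees. These make up a fraction of about $r^{-2}$, so nothing is gained. The cuts discount such thin trees while letting the weights of large trees saturate. Lemma~\ref{lem:influence} shows that they give $r^2\E\delta^2\le Cr^{-2\gamma}$.

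\subsection{Finite Sample and Asymptotic Properties}
Our main result is the following.

\begin{Theorem}
\label{thm:upper}
Assume (A1)--(A4), $N\ge n\ge3$ and $2\le r\le n/\log^2n$. Then the GSW estimator satisfies
\begin{equation}
\label{eq:upper}
\cR(\hat\mu)\le C\Big\{\sqrt\Lambda\;r^{-\gamma}+\sqrt{r/n}+\Lambda\,r\,\wmax\Big\}.
\end{equation}
The same bound holds if $\mu$ is replaced by $\bar H$ in \eqref{eq:risk}.
\end{Theorem}

The first term is the remaining participation bias. The second is the sampling error of an average over about $n/r$ roots. The third accounts for selection that is concentrated on a few loci. The participation rate $n/N$ enters only through its logarithm, so it may tend to zero. For example, if $r=n^{1/2}$ and $\wmax\le n^{-2/3}$, the estimator is consistent whenever $N$ is bounded by a fixed power of $n$.

\subsection{Approach Implementation}
The cuts need not be simulated. Given the forests, the estimator is computed in $O(nL)$ operations.
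\begin{enumerate}
\item At each locus, give the value $1$ to every gene of a participant, and work toward the roots.
\item Along a branch from time $t_1$ back to time $t_2$, multiply the value by $\{(1+nt_1)/(1+nt_2)\}^{1/2}$.
\item When lineages with values $q_1$ and $q_2$ merge, continue with the value $q_1+q_2-q_1q_2$.
\item The values at time $\tau$ are the weights $F_{la}(S)$. Insert them in \eqref{eq:gsw}.
\end{enumerate}
If the known genealogy is deeper than \eqref{eq:upper} requires, it may be truncated at any $\tau'<\tau$. The bound for $\bar H$ then holds with $r'=1+n\tau'$ in place of $r$, provided $2\le r'\le n/\log^2n$; see Section~\ref{s:cor}.

\section{Results}
\label{results}
\subsection{Limits on Any Correction}
Each of the three terms in \eqref{eq:upper} reflects a real obstacle.

\begin{Theorem}
\label{thm:lower}
Assume (A1)--(A4), $N\ge2n$ and $1\le r\le n$. Then, for every $L$ and $w$,
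\[
\cR^*\ge c\Big\{r^{-1/4}+\sqrt{r/n}+\wmax\Big\}.
\]
\end{Theorem}

Thus relatedness of bounded extent leaves a bias that no sample size and no number of loci can remove. When $N/n$ is bounded and the other terms are negligible, the best possible error lies between the orders $r^{-0.25}$ and $r^{-0.207}$. Together the theorems give an exact criterion for consistency.

\begin{Corollary}
\label{cor:iff}
Consider a sequence of models satisfying (A1)--(A4) with $n\to\infty$, $2n\le N=O(n)$ and $\tau\le1/2$. Then $\cR^*\to0$ if and only if
\[
n\tau\to\infty,\qquad \tau\to0,\qquad \wmax\to0 .
\]
Along every such sequence, $\cR^*\ge cn^{-1/6}$. If $r=n^{1/\sqrt2}$ and $\wmax\le n^{-(2+\sqrt2)/4}$, then $\cR(\hat\mu)=O\{n^{-(2-\sqrt2)/4}\}$, where $(2-\sqrt2)/4\approx0.146$.
\end{Corollary}

\subsection{Case-Control Studies with Missing Controls}
Suppose that a disease divides the population into cases and controls, in a way that may depend arbitrarily on the genotypes. Let $p$ be the fraction of cases, and let $\bar H_1$ and $\bar H_0$ be the mean scores of all cases and of all controls. We measure association by $\Delta=\bar H_1-\bar H_0$. For a score that is normal with a common variance in the two groups, the difference in means divided by that variance is the log odds ratio per unit of score.

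\begin{Corollary}
\label{cor:cc}
Assume the conditions of Theorem~\ref{thm:upper}, and let $p\in(0,1/2]$ be known. Let $\tilde H_1$ be any estimate of $\bar H_1$, and let $S$ be any $n$ genotyped individuals, however chosen. Then $\hat\Delta=\{\tilde H_1-\hat\mu(X_S)\}/(1-p)$ satisfies
\[
\E|\hat\Delta-\Delta|\le2\,\E|\tilde H_1-\bar H_1|
+C\Big\{\sqrt\Lambda\;r^{-\gamma}+\sqrt{r/n}+\Lambda\,r\,\wmax\Big\}.
\]
\end{Corollary}

The first term is zero if all cases are genotyped, and it is an ordinary sampling error if they are sampled at random. This covers the pattern of missingness in the data example of \cite{wang}, where only controls lack genotypes. The set $S$ may even contain no controls at all. The genealogy of the cases then supplies the comparison group.

\section{Discussion}
\label{discussion}
Family-supplemented designs use the fact that genes exist in several copies. Under (A1)--(A4), this redundancy is strong enough to recover a polygenic mean from any $n$ members of the population. The assumptions that remain concern inheritance, and none concerns the behavior of participants.

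Those assumptions are idealized. They exclude population structure and natural selection during the period $\tau$. Independence across loci is the usual approximation for unlinked loci, and it ignores the pedigree that they share, which matters most in recent generations \cite{wakeley}. A recent pedigree can be added to the upper bound. Let the $N$ individuals be its founders, and let the pedigree and its meioses be independent of the founders' forests and alleles. Consider the sets of descendants that carry at least $2n$ distinct founder genes at each locus, and apply GSW to $2n$ of these genes, chosen using the meioses alone. Conditionally on the meioses, our proof applies unchanged. If there are at most $M$ such sets, \eqref{eq:upper} holds with $\Lambda=\max(1,n^{-1}\log M)$.

Genealogies can now be inferred for hundreds of thousands of people \cite{zhang}, but we have not studied the effect of errors in that inference. Our rates are slow and our constants are large, so the theorems establish what is possible rather than the accuracy to be expected in a current biobank. We have also not determined the optimal power of $r$ in the first or the third term of \eqref{eq:upper}.

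Finally, Corollary~\ref{cor:cc} needs one of the two groups to be sampled without bias. Some condition of this kind is unavoidable in the absence of a disease model. Fix the participants, and let the cases among the remaining people be either the half with the highest scores or the half with the lowest, with ties broken at random. By exchangeability, the two rules give the same distribution to everything observed, including the list of cases.

\appendix
\renewcommand{\thesection}{S}
\section{Supplementary Material}
\subsection{Standard Facts}
\begin{enumerate}
\item[(F1)] Kingman's coalescent \cite{kingman} is exchangeable, and its restriction to a subset of genes is again the coalescent. Given the forest of the other genes, the lineage of one more gene joins each existing lineage at rate one. Given that $m$ genes form $K$ trees, the tree sizes in random order are uniform over the compositions of $m$ into $K$ positive parts. Given the sizes, each tree has the Yule shape, obtained by repeatedly splitting a uniformly chosen leaf.
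\item[(F2)] Let $A$ be a uniform $k$-subset of an $M$-set, $0<k<M$. Obtain $A'$ by exchanging a uniform element of $A$ for a uniform element outside $A$. This chain has spectral gap $M/\{k(M-k)\}$ \cite{ds}. Hence $\var f(A)\le(k/2)\,\E\{f(A)-f(A')\}^2$ for every $f$.
\item[(F3)] The membership indicators of such an $A$ are negatively associated \cite{jp}. Hence $\E\prod_af_a\le\prod_a\E f_a$ for nonnegative functions of disjoint groups of indicators that are all increasing or all decreasing.
\end{enumerate}

\subsection{The Effect of One Gene}
Use the clock $s=t+1/n\in[1/n,r/n]$. Run the coalescent on $k\ge n$ genes, and cut the forest twice, independently, at rate \eqref{eq:cut}. The \emph{type} $J\subseteq\{1,2\}$ of a lineage is the set of cuttings in which it is still connected to one of the genes. All types start as $\{1,2\}$. A merger takes the union of two types, and each element of a type is lost at rate $1/(2s)$. Let $U_s$ count the lineages with $1\in J$, and let $V_s$ count those with $J\ne\emptyset$. Define
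\[
u(s)=\frac1s,\qquad v(s)=\frac{\sqrt2-d(s)}{s},\qquad d(s)=\frac{\sqrt2-1}{ns}.
\]

\begin{Lemma}
\label{lem:poisson}
For $0\le x\le1$, we have $\E(1-x)^{U_s}\le e^{-xu(s)}$ and $\E(1-x)^{V_s}\le e^{-xv(s)}$.
\end{Lemma}

\begin{proof}
Let $\nu$ range over the simplex of probability vectors on the four subsets $B\subseteq\{1,2\}$. Put $p_J(\nu)=\nu\{B:B\cap J=\emptyset\}$ and
\[
g(s,\nu)=\E\prod p_J(\nu),
\]
where the product is over the lineages at time $s$. Let $e_B$ be the point mass at $B$, and let $\nu^i$ be the image of $\nu$ under $B\mapsto B\setminus\{i\}$. Define
\[
\cL_sf(\nu)=\frac12\sum_B\nu(B)\,f''(\nu)[e_B-\nu,e_B-\nu]
+\frac1{2s}\sum_{i=1}^2f'(\nu)[\nu^i-\nu].
\]
Apply $\cL_s$ to a product of the linear functions $p_J$. The first sum replaces each pair of factors $p_Jp_{J'}$ in turn by $p_{J\cup J'}-p_Jp_{J'}$. The second replaces each factor $p_J$ in turn by $(2s)^{-1}\sum_i(p_{J\setminus\{i\}}-p_J)$. These are the effects of mergers and of cuts, so $\partial_sg=\cL_sg$.

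If a smooth $f$ attains its maximum over the simplex at $\nu$, then $\cL_sf(\nu)\le0$. Indeed, the directions $\nu^i-\nu$ point into the simplex, and the first term of $\cL_sf$ is the limit as $\epsilon\downarrow0$ of
\[
\epsilon^{-2}\sum_B\nu(B)\{f(\nu+\epsilon(e_B-\nu))-f(\nu)\}\le0,
\]
in which the linear terms cancel.

Let $\ell_B(s)$ equal $0$, $u(s)$ or $v(s)$ according as $|B|=0$, $1$ or $2$. We claim that
\begin{equation}
\label{eq:ode}
-\ell_B'\ge\frac{\ell_B^2}2+\frac1{2s}\sum_{i=1}^2(\ell_B-\ell_{B\setminus\{i\}}).
\end{equation}
For $|B|\le1$ this is an equality. For $|B|=2$, put $y=sv=\sqrt2-d$. Then \eqref{eq:ode} reads $sy'\le1-y^2/2$, that is, $d\le d(\sqrt2-d/2)$. This holds since $0\le d\le\sqrt2-1$.

Now put $\bar g(s,\nu)=\exp\{-\sum_B\nu(B)\ell_B(s)\}$. The first term of $\cL_s\bar g$ is $\frac12\var_\nu(\ell_B)\,\bar g$. Bounding the variance by the second moment and using \eqref{eq:ode} gives $\partial_s\bar g\ge\cL_s\bar g$. At $s=1/n$ we have $u=v=n$, and so $g=\nu(\emptyset)^k\le e^{-n\{1-\nu(\emptyset)\}}=\bar g$.

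Suppose that $g-\bar g-\epsilon(s-1/n)$ had a positive maximum for some $\epsilon>0$. It would occur at some $s>1/n$, where $\epsilon\le\partial_s(g-\bar g)\le\cL_s(g-\bar g)\le0$. This is impossible, so $g\le\bar g$. To finish, take $\nu=(1-x)e_\emptyset+xe_B$ with $B=\{1\}$ and with $B=\{1,2\}$.
\end{proof}

\begin{Lemma}
\label{lem:influence}
In the coalescent forest on $2n$ genes, let $\delta\ge0$ be the decrease in the weight of the root of a given gene when that gene is removed. If $r\log^2r\le n$, then $\E\delta^2\le e^{\sqrt2}\,r^{-1-\sqrt2}$.
\end{Lemma}

\begin{proof}
Given the forest, $\delta$ is the probability that the given gene, and no other, remains connected to its root. So $\E\delta^2$ is the probability that this happens in both of two independent cuttings. Define types from the other $2n-1\ge n$ genes. The event occurs exactly when the lineage of the given gene is never cut and never merges with a lineage of nonempty type.

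The collection of nonempty types is a Markov process. Until the event fails, the lineage of the given gene has empty type, and failure occurs at rate $1/s+V_s$ through transitions that leave this collection unchanged. Therefore
\[
\E\delta^2=r^{-1}\,\E\exp\Big(-\int_{1/n}^{r/n}V_s\,ds\Big).
\]
Let $I=\int_{1/n}^{r/n}v(s)\,ds=\sqrt2\log r-(\sqrt2-1)(1-1/r)$. We may assume $r>1$. Jensen's inequality for the probability measure $v(s)\,ds/I$ gives
\[
\exp\Big(-\int V_s\,ds\Big)\le\int e^{-IV_s/v(s)}\,\frac{v(s)\,ds}{I}.
\]
By Lemma~\ref{lem:poisson} and $1-e^{-y}\ge y-y^2/2$,
\[
\E e^{-IV_s/v}\le\exp\{-v(1-e^{-I/v})\}\le\exp\{-I+I^2/(2v)\}.
\]
Since $v\ge n/r$ and $I^2\le2\log^2r$, we have $I^2/(2v)\le1$. Thus $\E\delta^2\le r^{-1}e^{1-I}\le e^{\sqrt2}r^{-1-\sqrt2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Put $z=n/r$, so that $z\ge\log^2n\ge1$. By exchangeability, we may generate each locus by drawing a forest $\cT$ on $2N$ leaves, drawing its root alleles $x_a$, and assigning the leaves to the genes by an independent uniform bijection. For a fixed $S$, the participants' genes then occupy a uniform $2n$-subset $A$ of the leaves, independent of $\cT$ and of the alleles.

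In Steps 1--3 we fix $S$ and one locus. Let $K$ be the number of trees of $\cT$. Write $F_a=F_a(A)\in[0,1]$ for the weights, with $F_a=0$ if tree $a$ does not meet $A$. Each $F_a$ is an increasing function of the part of $A$ in tree $a$. Define
\[
\bar F_a=\E(F_a\mid\cT),\quad Z=\sum_aF_a,\quad\bar Z=\sum_a\bar F_a,\quad
Q=\sum_a(F_a-\bar F_a)^2,\quad\sigma^2=\E(Q\mid\cT).
\]
With $\omega_a=F_a/Z$ and $\bar\omega_a=\bar F_a/\bar Z$, split the error as
\[
\hat\theta(S)-\theta=D(S)+D^*,\qquad
D(S)=\sum_a(\omega_a-\bar\omega_a)(x_a-\theta),\qquad
D^*=\sum_a\bar\omega_a(x_a-\theta).
\]
Only $D(S)$ depends on $S$, and $|D(S)|\le1$.

\medskip\noindent
\emph{Step 1: the weights concentrate.}
Exchanging a leaf of $A$ for a leaf outside $A$ lowers one weight by some $\delta\ge0$ and then raises one weight by some $\delta'\ge0$. The squared Euclidean change of the vector of weights is at most $\delta^2+\delta'^2$. Both $\delta$ and $\delta'$ are distributed as in Lemma~\ref{lem:influence}, whose hypothesis holds because $r\le n/\log^2n$. Applying (F2) to each $F_a$ given $\cT$, we obtain
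\begin{equation}
\label{eq:sigma}
\E\sigma^2\le2n\,\E\delta^2\le Cnr^{-1-\sqrt2}.
\end{equation}
(If $N=n$, then $\sigma^2=0$.)

Write $Q=Q_++Q_-$, where $Q_\pm$ is the sum of the squared positive or negative parts of $F_a-\bar F_a$. The terms of $Q_+$ are increasing in $A$, those of $Q_-$ are decreasing, and all lie in $[0,1]$. By (F3) and convexity, for $0\le y\le1$,
\[
\E(e^{yQ_\pm}\mid\cT)\le\exp\{(e^y-1)\E(Q_\pm\mid\cT)\}\le\exp\{2y\,\E(Q_\pm\mid\cT)\}.
\]
The Cauchy-Schwarz inequality now gives
\begin{equation}
\label{eq:Q}
\E(e^{yQ}\mid\cT)\le e^{2y\sigma^2}\qquad(0\le y\le1/2).
\end{equation}

\medskip\noindent
\emph{Step 2: the normalization is stable.}
Let $\mathcal B$ be the event that $Z<z/4$, or $\bar Z<z/4$, or $K>17z$. Both $Z$ and $\bar Z$ are conditional expectations of $U_{r/n}$ for the $2n$ genes of $S$. Jensen's inequality and Lemma~\ref{lem:poisson} give
\[
\P(Z<z/4)\le e^{z/4}\,\E e^{-U_{r/n}}\le e^{z/4-(1-1/e)z}\le e^{-z/3},
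\]
and likewise for $\bar Z$.

For $K$, let $k=\lceil16z\rceil\le17z$. The time needed to reach $k$ lineages is a sum of independent exponential variables with rates $\binom j2$, $k<j\le2N$. Since $(1-y)^{-1}\le e^{2y}$ on $[0,1/2]$ and $\sum_{j>k}\binom j2^{-1}=2/k$, its moment generating function at $k^2/4$ is at most $e^k$. Also $\tau\ge1/(2z)$, because $r\ge2$. Hence $\P(K>k)\le e^{k-k^2\tau/4}\le e^{-k}$. Altogether,
\begin{equation}
\label{eq:bad}
\P(\mathcal B)\le3e^{-z/3}.
\end{equation}

We have $\omega-\bar\omega=\{F-\bar F+(\bar Z-Z)\bar\omega\}/Z$, together with $\|\bar\omega\|_2^2\le1/\bar Z$ and $(Z-\bar Z)^2\le KQ$. So outside $\mathcal B$, for an absolute constant $C_1$,
\begin{equation}
\label{eq:omega}
\|\omega-\bar\omega\|_2^2\le\frac{2Q(1+K/\bar Z)}{Z^2}\le\frac{C_1Q}{z^2}.
\end{equation}

\medskip\noindent
\emph{Step 3: an exponential bound at one locus.}
Given $(\cT,A)$, the variable $D(S)$ is a centered linear combination of independent Bernoulli variables. Outside $\mathcal B$, Hoeffding's lemma and \eqref{eq:omega} bound its moment generating function at $\lambda$ by $\exp\{C_1\lambda^2Q/(8z^2)\}$. On $\mathcal B$ we use the bound $1+\lambda^2e^{|\lambda|}$, which holds for any centered variable in $[-1,1]$. Thus
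\[
\E(e^{\lambda D(S)}\mid\cT)\le\E\big(e^{C_1\lambda^2Q/(8z^2)}\mid\cT\big)+\lambda^2e^{|\lambda|}\,\P(\mathcal B\mid\cT).
\]
Choose $c_1\in(0,1/6]$ with $C_1c_1^2\le4$. By \eqref{eq:Q}, for $|\lambda|\le c_1z$,
\begin{equation}
\label{eq:mgf}
\log\E(e^{\lambda D(S)}\mid\cT)\le\lambda^2\Gamma,\qquad
\Gamma=\frac{C_1\sigma^2}{4z^2}+e^{z/6}\,\P(\mathcal B\mid\cT).
\end{equation}
The variable $\Gamma$ is the same function of $\cT$ for every $S$. Since $z\ge\log^2n$, we have $e^{-z/6}\le Cn^{-2}\le Cr^{-2\gamma}/n$. Hence \eqref{eq:sigma} and \eqref{eq:bad} give
\begin{equation}
\label{eq:Gamma}
\E\Gamma\le Cr^{-2\gamma}/n .
\end{equation}

\medskip\noindent
\emph{Step 4: all sets of participants at once.}
Given $\cT_1,\dots,\cT_L$, the bijections and alleles are independent across loci. The number of choices of $S$ and of a sign is $2\binom Nn\le e^{2n\Lambda}$. Let $0<\lambda\le c_1z/\wmax$. Bounding a maximum of exponentials by their sum, and using Jensen's inequality and \eqref{eq:mgf}, we get
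\[
\E\Big\{\max_S\Big|\sum_lw_lD_l(S)\Big|\ \Big|\ \cT_1,\dots,\cT_L\Big\}
\le\frac{2n\Lambda}\lambda+\lambda\sum_lw_l^2\Gamma_l .
\]
Take expectations, apply \eqref{eq:Gamma}, and set $\lambda=\min\{n\sqrt\Lambda\,r^\gamma,\ c_1z/\wmax\}$. This yields
\[
\E\max_S\Big|\sum_lw_lD_l(S)\Big|\le C\big\{\sqrt\Lambda\,r^{-\gamma}+\Lambda r\wmax\big\}.
\]
Finally, the $D_l^*$ are independent and centered, and their variances are at most
\[
\tfrac14\E\|\bar\omega\|_2^2\le\tfrac14\{4/z+\P(\bar Z<z/4)\}\le C/z .
\]
So $\E|\sum_lw_lD_l^*|\le C\sqrt{r/n}$, which proves \eqref{eq:upper}. The statement for $\bar H$ follows from \eqref{eq:realized}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
The main step is to write the likelihood score as a sum of terms, each of which becomes invisible when one gene is deleted.

Consider one locus, $m=4n$ genes and $\theta\in[1/4,3/4]$. Let the forest have $K$ trees, of sizes $m_a$. Put $\xi_a=(x_a-\theta)/\{\theta(1-\theta)\}$, which has mean zero and variance at most $16/3$. The likelihood score for $\theta$ is $\zeta=\sum_a\xi_a$. For a gene $j$ in tree $a$, let $d_j$ be the number of mergers on its path to the root. If $K\ge2$, define
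\[
h_j=\frac{2^{-d_j}}{K-1}\big\{(m-1)\xi_a-(m_a-1)\zeta\big\}.
\]
If $K=1$, define $h_j=0$. Let $X_{-j}$ denote the forest and alleles of the genes other than $j$.

\begin{Lemma}
\label{lem:flow}
We have
\[
\text{(i) }\ \sum_jh_j=\zeta\,1\{K\ge2\},\qquad
\text{(ii) }\ \E(h_j\mid X_{-j})=0,\qquad
\text{(iii) }\ \sum_j\E h_j^2\le Cm\sqrt r.
\]
\end{Lemma}

\begin{proof}
(i) In a binary tree, $\sum_{j\in a}2^{-d_j}=1$. So for $K\ge2$ the sum is $\{(m-1)\zeta-(m-K)\zeta\}/(K-1)=\zeta$.

(ii) Let $X_{-j}$ have $K'$ trees with sizes $m_a'$ and score $\zeta'$, and let it have $k(t)$ lineages at time $t$. If $j$ joins none of them, it has a fresh allele. Then $h_j$ is a fixed multiple of the corresponding $\xi$ and has mean zero. If $j$ joins a tree and $K'=1$, then $h_j=0$. If $j$ joins tree $a$ and $K'\ge2$, then
\[
h_j=2^{-d_j}\{(m-1)\xi_a-m_a'\zeta'\}/(K'-1).
\]
At any time $t$, the lineages $e$ of tree $a$ satisfy $\sum_e2^{-d_e}=1$, where $d_e$ counts the mergers between $e$ and the root. Joining $e$ gives $d_j=d_e+1$. By (F1),
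\[
\E\big(2^{-d_j}1\{j\text{ joins }a\}\mid X_{-j}\big)=\frac12\int_0^\tau\exp\Big\{-\int_0^tk(t')\,dt'\Big\}dt .
\]
This does not depend on $a$, and $\sum_a\{(m-1)\xi_a-m_a'\zeta'\}=0$. This proves (ii).

(iii) The bracket in $h_j$ equals $(m-m_a)\xi_a-(m_a-1)\sum_{a'\ne a}\xi_{a'}$. Given the forest, its second moment is at most $C(m^2+Km_a^2)$. Splitting a leaf halves its contribution to $\sum_{j\in a}4^{-d_j}$. By (F1), the mean of that sum given the sizes is therefore
\[
\prod_{i=1}^{m_a-1}\Big(1-\frac1{2i}\Big)\le m_a^{-1/2},
\]
where we used $\{1-1/(2i)\}^2\le i/(i+1)$.

For $K\ge2$, one part $m_a$ of a uniform composition takes each value with probability at most $(K-1)/(m-1)\le K/m$. It also satisfies $\E\{m_a(m_a+1)\mid K\}=2m(m+1)/\{K(K+1)\}\le2(m/K)^2$. It follows that
\[
\E(m_a^{-1/2}\mid K)\le3(K/m)^{1/2},\qquad \E(m_a^{3/2}\mid K)\le2(m/K)^{3/2}.
\]
Therefore
\[
\E\Big(\sum_jh_j^2\ \Big|\ K\Big)\le\frac CK\big\{m^2(K/m)^{1/2}+K(m/K)^{3/2}\big\}\le Cm\,(m/K)^{1/2}.
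\]
While there are $k\ge2$ lineages, the reciprocal of their number has drift $\binom k2\{1/(k-1)-1/k\}=1/2$. So $\E(m/K)\le1+m\tau/2\le2r$, and Jensen's inequality gives (iii).
\end{proof}

It suffices to prove the lower bound for each of the three terms separately. Fix an estimator $\tilde\mu$.

\medskip\noindent
\emph{The term $r^{-1/4}$.}
As in \cite{hl}, we compare two distributions in the Hamming transport distance, here through its dual form. Restrict $S$ to the first $2n$ individuals, and let $X$ be the data of these individuals. Record $X$ as the array of alleles and of pairwise merger times truncated at $\tau$. Deleting an individual is then a coordinate projection. Let $\P_b$ be the law of $X$ when $\theta_l=1/2+bw_l$, for $0\le b\le1/4$. The corresponding means satisfy $\mu_b-\mu_0=b$.

Let $\epsilon>10\,\cR(\tilde\mu)$. We show that $\epsilon\ge cr^{-1/4}$, and we may assume $\epsilon\le1/8$. By Markov's inequality and inner regularity, for $b\in\{0,2\epsilon\}$ there is a compact set $\mathcal A_b$ with $\P_b(\mathcal A_b)\ge7/8$ on which $|\tilde\mu(X_S)-\mu_b|<\epsilon$ for all $S$. No element of $\mathcal A_{2\epsilon}$ agrees with an element of $\mathcal A_0$ on $n$ individuals, since the estimate from those individuals would be at distance less than $\epsilon$ from both means.

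Let $\phi(X)$ be the least number of individuals whose deletion makes $X$ agree with some element of $\mathcal A_0$, capped at $n$. This function is measurable because $\mathcal A_0$ is compact. It is $0$ on $\mathcal A_0$ and $n$ on $\mathcal A_{2\epsilon}$, so
\begin{equation}
\label{eq:gap}
\E_{2\epsilon}\phi-\E_0\phi\ge3n/4 .
\end{equation}
Moreover, $\phi$ differs by at most one between arrays that agree outside one individual.

Index the $m$ genes in the same way at every locus, and let $X_{-j}$ now mean that gene $j$ is deleted at all loci. Put
\[
W_j=\sum_lw_lh_{lj},\qquad W_0=\sum_lw_l\zeta_l1\{K_l=1\}.
\]
By Lemma~\ref{lem:flow}(i),
\[
\frac{d}{db}\E_b\phi=\E_b\Big(\phi\sum_lw_l\zeta_l\Big)=\E_b(\phi W_0)+\sum_{j=1}^m\E_b(\phi W_j).
\]
The summands of $W_0$ are independent and centered, so $\E_bW_0^2\le16/3$ and the first term is at most $Cn$. For $j\ge1$, Lemma~\ref{lem:flow}(ii) and (A3) give $\E_b(W_j\mid X_{-j})=0$. Since $|\phi-\E_b(\phi\mid X_{-j})|\le1$, we get $|\E_b(\phi W_j)|\le\E_b|W_j|$. By the Cauchy-Schwarz inequality and Lemma~\ref{lem:flow}(iii),
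\[
\sum_{j=1}^m\E_b|W_j|\le\Big(m\sum_lw_l^2\sum_j\E_bh_{lj}^2\Big)^{1/2}\le Cnr^{1/4}.
\]
Integrating over $b\in[0,2\epsilon]$ and comparing with \eqref{eq:gap} gives $\epsilon\ge cr^{-1/4}$.

\medskip\noindent
\emph{The term $\sqrt{r/n}$.}
Fix $S$, and let $f(t)$ be the expected number of its lineages at time $t$. By Jensen's inequality, $f'\le-(f-1)^2/2$. Hence $f(\tau)\le1+2n/r\le3n/r$. Compare $\theta_l=1/2+bw_l$ with $\theta_l=1/2$, where $b=\sqrt{r/n}/8$. The forests have the same law under both. So the Kullback-Leibler divergence between the two laws of $X_S$ is at most $4b^2f(\tau)\le3/16$, and their total variation distance is less than $1/2$. Since the means differ by $b$, the expected error is at least $b/4$ under one of them.

\medskip\noindent
\emph{The term $\wmax$.}
Take a locus with $|w_l|=\wmax$, and compare $\theta_l=1/2$ with $\theta_l=9/16$. Couple the two populations so that they differ only in the root alleles at this locus, each of which differs with probability $1/16$. An individual descends from a changed root with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ there are at least $N/2\ge n$ individuals who do not. Any $n$ of them give the same data in both populations, while the means differ by $\wmax/16$. Hence $2\cR(\tilde\mu)\ge(3/4)\wmax/16$. \qed

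\subsection{Proofs of the Corollaries}
\label{s:cor}
We first justify truncation at a time $\tau'<\tau$. At each locus, generate the part of the forest between $\tau'$ and $\tau$ from an independent coalescent on infinitely many lineages, and give the first places in it to the lineages present at $\tau'$. The alleles of the infinitely many lineages form an exchangeable sequence that is independent of the forest up to $\tau'$. By de Finetti's theorem they are independent Bernoulli$(\theta_l')$ variables given a random $\theta_l'$. The $\theta_l'$ are independent across loci, with mean $\theta_l$ and variance $\theta_l(1-\theta_l)(1-e^{-(\tau-\tau')})\le\tau/4$.

Given $\theta'$, assumptions (A1)--(A4) hold at depth $\tau'$. If $r'=1+n\tau'$ lies in the range of Theorem~\ref{thm:upper}, that theorem applies conditionally, both to $\bar H$ and to $\mu'=\sum_lw_l\theta_l'$. In addition, $\E|\mu'-\mu|\le\sqrt\tau/2$.

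\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Since $\tau\le1/2$, we have $r\le n$ for $n\ge2$. Necessity of the three conditions follows from Theorem~\ref{thm:lower}. For sufficiency, truncate at $r'=\min\{r,\wmax^{-1/2},\sqrt n\}$. Then $r'\to\infty$, and $r'\le n/\log^2n$ eventually. Since $\Lambda$ is bounded, all three terms of \eqref{eq:upper} at $r'$ tend to zero, as does $\sqrt\tau$.

The bound $cn^{-1/6}$ follows from Theorem~\ref{thm:lower}, because $\max\{r^{-1/4},\sqrt{r/n}\}\ge n^{-1/6}$. For the last statement, substitute $r=n^{1/\sqrt2}$ in \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cc}]
From $\bar H=p\bar H_1+(1-p)\bar H_0$ we get $\Delta=(\bar H_1-\bar H)/(1-p)$. Hence
\[
|\hat\Delta-\Delta|\le2|\tilde H_1-\bar H_1|+2\max_{|S|=n}|\hat\mu(X_S)-\bar H|,
\]
and Theorem~\ref{thm:upper} applies.
\end{proof}

\end{document}
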